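# Statistical Dynamics of On-line ICA with Adaptive Sphering

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional theories of on-line independent component analysis (ICA) assume exactly sphered data, although on-line the sphering must itself be learned. We analyse the two stages together. The sphering rule of Cardoso and Laheld, with constant rate $\mu$, feeds a one-unit Hebbian rule with constant rate $\eta$, and the data mix one light-tailed non-Gaussian source with $N-1$ Gaussian ones. For $N^{-2}\ll\mu\ll N^{-1}$ the sphering is accurate, but its output frame rotates at random at a rate of order $\mu^3N^2$. This creates a critical sphering rate $\mu_c$, equal to $N^{-5/3}$ for an odd non-linearity detecting kurtosis and $N^{-4/3}$ for an even one detecting skewness. When $\eta$ has its usual scaling and $\eta\le\mu=O(\mu_c)$, we find the limiting law of the learning time, which is of order $N^3$ or $N^2$. In this range, with $\mu=o(\mu_c)$ and $\eta$ retuned, the cubic rule learns $5/2$ times faster than on exactly sphered data. For $\mu_c\ll\mu\ll N^{-1}$ the algorithm stays trapped for longer than any power of $N$. This holds for every $\eta\le1/N$ in the even case, and in the odd case for all such $\eta$ outside a narrow band around $\sqrt{\mu/N}$.

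## 1 Introduction

On-line ICA is often carried out in two stages. The first removes the second-order correlations from the data, and the second searches the sphered data for non-Gaussian projections. Sphering is much the easier task, so theoretical work usually takes it as done. When the search is slow, however, small errors in the first stage have a long time in which to accumulate.

The search is very slow in high dimension. Rattray (2002) and Basalyga and Rattray (2003) found that the Hebbian rule of Hyvärinen and Oja (1998) must diffuse over a potential barrier before it learns a source. This takes of order $N^3$ iterations with an odd non-linearity and $N^2$ with an even one. Later work has supplied scaling limits (Wang and Lu, 2017; Genç et al., 2026) and finite-sample guarantees (Li and Jordan, 2021). The $N^3$ law is now known rigorously up to logarithms (Ben Arous et al., 2021; Ricci et al., 2025). All of these ICA results are for exactly sphered data. Basalyga and Rattray suggest that the assumption can be met by running the adaptive algorithm of Cardoso and Laheld (1996). Here we ask what happens to their trapping state when this is done.

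There are reasons to expect an interaction. Lipshutz et al. (2023) observed numerically that whitening must be fast enough for a downstream principal component learner, while Ahmad (2024) points out that decorrelation updates disturb downstream weights. Closest to our mechanism is work on representational drift (Pashakhanloo and Koulakov, 2023; Pashakhanloo, 2025). Using a small-learning-rate approximation at fixed dimension, these authors find that several linear networks diffuse along their rotational symmetries at a rate cubic in the learning rate. The cubic law is therefore not new. We prove it for the sphering rule as the dimension grows, and determine its effect on a second learner driven by the same samples.

We treat one source, one projection and constant rates. Let $p=3$ for an odd non-linearity and $p=2$ for an even one, and put
$$\mu_c=N^{-(p+2)/3}.$$
Writing $\ll$ for separation by a power of $N$, we obtain three results.

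- For $N^{-2}\ll\mu\ll N^{-1}$ the sphered covariance stays close to the identity, but the direction of the source in the sphered data decorrelates as $\exp(-\mu^3N^2t/16)$ (Theorem 1).
- For $\eta\propto N^{-(p+1)/2}$ and $N^{-p}\ll\mu=O(\mu_c)$ the overlap still diffuses in a polynomial potential, with a new diffusion coefficient. Sphering cancels the noise due to the linear part of the non-linearity and adds noise due to the rotation. If also $\mu\ge\eta$, this diffusion gives the limiting law of the learning time (Theorem 2).
- For $\mu_c\ll\mu\ll N^{-1}$ no learning rate $\eta\le1/N$ escapes in polynomial time. For odd non-linearities our proof excludes $\eta=N^{o(1)}\sqrt{\mu/N}$ (Theorem 3).

The proofs use the perturbed test function method (Kushner, 1984) and a self-improving estimate of the kind used in random matrix theory (Erdős et al., 2013).

Sections 2 and 3 define the data and the learning rules. Section 4 reduces the dynamics to one slow variable. Sections 5, 6 and 7 prove the three theorems in turn, and Section 8 concludes.

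## 2 Data Model

At step $t$ we observe $Ax_t$, where $A$ is an invertible $N\times N$ matrix and the vectors $x_t=(s_t,n_t)$ are independent and identically distributed. The source $s$ has a fixed law with zero mean, unit variance and $\mathrm E\,e^{s^2/\sigma^2}<\infty$ for some $\sigma$. Its third and fourth cumulants are $\kappa_3$ and $\kappa_4$. The remaining components $n\sim\mathcal N(0,I_{N-1})$ are independent of $s$. We write $e$ for the first coordinate vector, so that $s=e^Tx$.

## 3 On-line Sphering and Hebbian Learning Rules

The sphering matrix $V$ and the unit de-mixing vector $w$ are updated from the same sample:
$$z_t=V_tAx_t,\qquad V_{t+1}=V_t+\mu(I-z_tz_t^T)V_t,\tag{1}$$
$$y_t=w_t^Tz_t,\qquad w_{t+1}=\frac{w_t+\eta\phi(y_t)z_t}{|w_t+\eta\phi(y_t)z_t|}.\tag{2}$$
Exact normalisation takes the place of the fast orthogonalisation term of Basalyga and Rattray (2003).

The function $\phi$ is $C^4$ with polynomially bounded derivatives. Angle brackets denote averages over a standard Gaussian variable. There are two cases:

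- $\phi$ is even, $p=2$ and $g=\frac12\kappa_3\langle\phi''\rangle$;
- $\phi$ is odd, $p=3$ and $g=\frac16\kappa_4\langle\phi'''\rangle$.

We assume $g\ne0$ and choose the sign of $\phi$ so that $g>0$. Put
$$b=\langle\phi'\rangle,\qquad \Gamma=\langle\phi^2\rangle-b^2=\langle(\phi(y)-by)^2\rangle>0.$$

Let $C_t=V_tA$ and $t_0=\lceil\mu^{-1}\log^2N\rceil$. Sphering starts at time $-3t_0$, from any $C$ whose singular values lie between two fixed positive constants. The Hebbian rule starts at time $0$ from an independent, uniformly distributed $w_0$.

The overlap with the source, and its mean-field velocity for exactly sphered data, are
$$R_t=w_t^TC_te,\qquad F(R)=\mathrm E[\phi(y)(s-Ry)],\tag{3}$$
where in the second expression $y=Rs+\sqrt{1-R^2}\,\zeta$ with $\zeta$ an independent standard Gaussian.

## 4 Learning Dynamics for Large Data Dimension

### 4.1 Scales

Throughout, $N^{-3}\le\mu\le N^{-1-c}$ for a fixed $c>0$, and $0\le\eta\le1/N$. Times are at most a fixed power of $N$. Define
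$$\delta=\sqrt{\mu N},\qquad\gamma=\eta^2N+\mu^3N^2.$$
These will be the size of the sphering error and the relaxation rate of the overlap. We fix $\varepsilon=N^{-c_0}$ with $c_0>0$ so small that
$$\delta\le\varepsilon^4,\qquad N^{-1/2}\le\varepsilon^4,\qquad\mu\le\varepsilon\sqrt\gamma.\tag{4}$$
This is possible if $\mu\ge N^{-2+c}$, and also if $\gamma\asymp N^{-p}$ and $\mu=O(\mu_c)$. Each theorem falls under one of these cases. We will repeatedly use
$$\eta\delta=\sqrt{\eta^2N\mu},\qquad\eta\delta^3\le\gamma,\qquad\eta+\mu\delta\le2\sqrt{\gamma/N},\qquad\eta\mu+\mu^2\delta\le2\varepsilon\gamma N^{-1/2}.\tag{5}$$

In the proofs we write $\mu$ for $\mu/(1+\mu)$, which affects none of the conclusions. With a prime denoting the next step, (1) becomes $C'=(1-\mu)^{-1}(I-\mu zz^T)C$. We separate the rotation from the sphering error by the polar decomposition
$$C=Oe^{L/2},\qquad O\text{ orthogonal},\quad L\text{ symmetric}.$$
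An event has *overwhelming probability* if its failure probability is smaller than every power of $N$.

**Lemma 1.** *With overwhelming probability, $\|L_t\|\le3\delta\log N$ at all times $t\ge-2t_0$ under consideration.*

*Proof.* Put $P=(C^TC)^{-1}$ and $q=(1-\mu)^2$. Inverting the rank-one update gives
$$P'=q\left[P+(2\omega+\omega^2|z|^2)xx^T\right],\qquad\omega=\frac{\mu}{1-\mu|z|^2}.$$
While $\|C\|$ is bounded and $|x|^2\le2N$, the coefficient of $xx^T$ is $(1-q)(1+O(\delta^2))$. Hence $P$ lies between $(1\pm O(\delta^2))\tilde P$, where $\tilde P'=q\tilde P+(1-q)xx^T$ has the same initial value.

For independent centred symmetric matrices with $\|X_j\|\le B$ and $\|\sum\mathrm EX_j^2\|\le B$, the matrix Bernstein inequality (Tropp, 2012) states that
$$\Pr\left(\Big\|\sum X_j\Big\|\ge u\right)\le2N\exp\left(-\frac{u^2}{2B(1+u/3)}\right).$$
After truncation to the overwhelmingly likely event $|x|^2\le2N$, it applies to $\tilde P-\mathrm E\tilde P$ with $B=O(\delta^2)$ and $u=\delta\log N$. The mean $\mathrm E\tilde P$ is a convex combination of $I$ and the initial value, so by induction $\|C\|$ stays bounded. After $t_0$ steps the initial value has weight at most $e^{-\log^2N}$. ∎

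From now on we stop the process if this bound fails, or on meeting a sample with $|x|^2>2N$ or $|y|>\log N$. This changes all probabilities and averages below by less than any power of $N$, and we drop such errors.

We write $X\prec\Psi$, or $X=O_\prec(\Psi)$, if for every $l$ and $\kappa>0$ the $L^l$ norm of $X$ is at most $N^\kappa\Psi$ for large $N$, uniformly in time. Quantities are set to zero once the process has stopped. Such bounds are preserved by sums, products, conditional expectations and maxima over polynomially many times. They imply $|X|\le N^\kappa\Psi$ with overwhelming probability. Henceforth $\mathrm E$ averages over the current sample only, and $\Delta X=X'-X$.

**Lemma 2.** *Let $0<\alpha\le1$ be deterministic. If $\mathrm E\Delta X=-\alpha X+O_\prec(\alpha\Psi_1)$ and $\Delta X\prec\Psi_2$ before a stopping time, then up to and including that time*
$$X_t=(1-\alpha)^tX_0+O_\prec(\Psi_1+\Psi_2/\sqrt\alpha).$$

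*Proof.* Solve the linear recursion. Bound the geometrically weighted drift errors by the triangle inequality, and the weighted martingale differences by Burkholder's inequality. ∎

### 4.2 The Co-rotating Frame

Put $S=e^{L/2}$, $G=S^2$, $v=O^Tw$ and $\xi=Sx$. Then $y=v^T\xi$ and $R=e^TSv$. With $\Pi=\mu xx^T$ and $B=S-S\Pi S^2$, the updates are $O'=O\Omega$ and
$$\Omega=B(B^TB)^{-1/2},\qquad L'=\log(B^TB)-2\log(1-\mu)I,\qquad v'=\Omega^T(v+d),\tag{6}$$
where expanding the normalisation in (2) gives
$$d=\left[\eta\phi(y)+O_\prec(\eta^2)\right]\xi-\left[\eta\phi(y)y+\tfrac12\eta^2\phi(y)^2|\xi|^2+O_\prec(\eta^2)\right]v.\tag{7}$$

We first average the Hebbian step. Gaussian integration by parts gives
$$\mathrm E[\phi(y)x]=\beta Sv+fe,\qquad\beta=\mathrm E\phi'(y),\qquad f=\mathrm E[s\phi(y)]-R\beta.\tag{8}$$
Let $h=v^T(G-I)v$. Then $y=Rs+\tilde y$, with $\tilde y$ an independent Gaussian of variance $1+h-R^2$. Taylor expansion in $Rs$ gives
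$$f=\tfrac12\kappa_3R^2\,\mathrm E\phi''(\tilde y)+\tfrac16\kappa_4R^3\,\mathrm E\phi'''(\tilde y)+O(R^4).$$
It also shows that $\beta$ changes by $O(|R|^3)$ if $s$ is replaced by a Gaussian. Thus, for a constant $b_1$,
$$f=gR^p+O\big(|R|^p(|R|+|h|)\big),\qquad\beta=b+b_1h+O(h^2+|R|^3),\tag{9}$$
and $\beta=O(|R|^3)$ if $\phi$ is even. Setting $L=0$ shows that $F(R)=gR^p+O(|R|^{p+1})$.

For any vector $a$ determined by the past with $|a|\prec1$, (7) and (8) give
$$\mathrm E\,a^Td=\eta\,a^T(I-vv^T)\left[\beta(G-I)v+fSe\right]-\tfrac12\eta^2N\left[\langle\phi^2\rangle+O_\prec(\varepsilon+|R|)\right]a^Tv+O_\prec(\eta^2).\tag{10}$$

For the sphering step we expand (6) in the non-commuting letters $L$, $\Pi$ and $\mu I$, to which we give weights $1$, $2$ and $2$. A *word* is a product of letters, not all equal to $L$. The series converge, and truncation at a large fixed weight leaves an error smaller than any prescribed power of $N$.

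A word containing $\Pi$ has the form $W=\mu\psi(x)L^ixx^TL^j$, where $\psi$ is a product of factors $\mu$ and $\mu x^TL^lx$. Its *average* $\overline W$ is obtained by replacing each $x^TL^lx$ by $\operatorname{tr}L^l$, and $xx^T$ by $I$. A word without $\Pi$ is its own average. If $W$ has weight $n$, then $\overline W$ is $L^k$ times a scalar $\prec\delta^{n-k}/N$, where $k$ is at most the number of letters $L$. Note that $W$ and $W^T$ have the same average.

**Lemma 3.** *Let $W$ be a word of weight $n$, and let $a,\tilde a$ be determined by the past, with norms $\prec1$.*

1. *$a^TW\tilde a\prec\delta^n/N$, $\;a^TWd\prec\eta\delta^n$ and $d^TWd\prec\eta^2N\delta^n$.*
2. *$\mathrm E\,a^TW\tilde a=a^T\overline W\tilde a+O_\prec(\delta^n/N^2)$, with no error if $\Pi$ occurs at most once.*
3. *If $W$ contains $\Pi$, write $W\xi=\psi_1(x)L^ix$. Let $\bar\psi_1\prec\delta^{n-i}$ be $\psi_1$ with its quadratic forms replaced by traces. Then*
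$$\mathrm E\,a^TWd=\eta\bar\psi_1\,a^TL^i\,\mathrm E[\phi(y)x]+O_\prec(\eta\delta^n/N).$$
*If $W$ does not contain $\Pi$, only the error term is present.*

*Proof.* Part 1 follows from (7), since linear forms in $x$ with coefficient vectors of norm $\prec1$ are $\prec1$.

In parts 2 and 3, after using (7) and $\eta\le1/N$, we must average a function of boundedly many linear forms times a product of quadratic forms $x^TXx/N$ with $\|X\|\prec1$. Each quadratic form deviates from $\operatorname{tr}X/N$ by $O_\prec(N^{-1/2})$, because the Hanson–Wright inequality gives $\|x^TXx-\operatorname{tr}X\|_{L^l}\le C_l\|X\|_F$. Terms with two or more deviations are therefore $\prec1/N$.

For a single deviation, condition on the projection of $x$ onto the span of $e$ and the coefficient vectors of the linear forms. This span has bounded dimension, and the rest of $x$ is an independent standard Gaussian. The conditional mean of the deviation is therefore $\prec1/N$. ∎

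We need only the first few words of each series. From $B^TB=G-2G\Pi G+G\Pi G\Pi G$,
$$\Delta L=-2(\Pi-\mu I)-(L\Pi+\Pi L)+[\text{weight}\ge4].$$
Every word of $\Omega-I$ contains both $L$ and $\Pi$, since $\Omega=I$ when either vanishes. Orthogonality gives
$$\Omega^T-I=\tfrac12(\Omega^T-\Omega)-\tfrac12(\Omega-I)^T(\Omega-I).\tag{11}$$
Hence the words of $\Omega-I$ with a single $\Pi$ have an antisymmetric sum, whose average is zero. Comparing antisymmetric parts in $B=\Omega(B^TB)^{1/2}$ gives
$$\Omega-I=\tfrac14(L\Pi-\Pi L)+[\text{weight}\ge4].$$

Define
$$X_k=(L')^k-L^k,\qquad Y_k=(L')^k\Omega^T-L^k,\qquad Y_k^*=\Omega(L')^k\Omega^T-L^k.$$

**Lemma 4.** *These three matrices are sums of words of weight at least $k+1$. Each has an average of the form*
$$-2k\mu L^k+\sum_{j\le k-2}a_{kj}L^j+[\text{averages of weight}\ge k+3],\tag{12}$$
*where $a_{kj}\prec\mu\delta^{k-j}$ and $a_{20}=4\mu\delta^2-4\mu^2$. For $k=1$ the average is, more precisely,*
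$$-2\mu(G-I)-\mu\delta^2I+c_1\mu\delta^2L+c_2\mu^2(\operatorname{tr}L)I+O_\prec(\mu^2)+[\text{averages of weight}\ge6],\tag{13}$$
*where the absolute constants $c_1,c_2$ may differ between the three matrices.*

*Proof.* The factor $\Omega$ first contributes at weight $k+3$. The words of weight $k+1$ come from one factor $\Pi-\mu I$ and average to zero. At weight $k+2$, one factor $-(L\Pi+\Pi L)$ gives $-2k\mu L^k$, and two factors $\Pi-\mu I$ give the sum over $j$.

For (13), consider first the words with a single letter other than $L$. Those coming from $\Omega$ average to zero. Those coming from $\Delta L$ average to $2\mu I$ plus the derivative of $\log$ at $G$ in the direction $-2\mu G^2$, a total of $-2\mu(G-I)$.

The remaining words of weight 4 are found by setting $L=0$, and sum to $-\Pi^2+\mu^2I$. The remaining words of weight 5 are $\Pi^2L$, $L\Pi^2$, $\Pi L\Pi$, and words containing $\mu I$ whose averages are $\prec\mu^2$. ∎

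### 4.3 The Fast Variables

The macroscopic variables are
$$m_k=e^TL^kv,\qquad n_k=v^TL^kv,\qquad m=m_0,$$
with exact increments
$$\begin{aligned}\Delta m_k&=e^TY_kv+e^T(L^k+Y_k)d,\\ \Delta n_k&=v^TY_k^*v+2v^T(L^k+Y_k^*)d+d^T(L^k+Y_k^*)d.\end{aligned}\tag{14}$$
By Lemma 3 both increments are $\prec\delta^k(\sqrt{\mu/N}+\eta)$. Since $\Omega-I$ starts at weight 3, we also have $\Delta m\prec\eta+\mu\delta$.

Fix a level $\rho\in[N^{-1/2},\varepsilon]$ and stop the process when $|m|>\rho$. Suppose that $m_k\prec\delta^k\Theta$ for every $k$, where $\rho\le\Theta\le1$. This always holds with $\Theta=1$. Then $R=m+O_\prec(\delta\Theta)$ and $f\prec\rho^p+\delta^2\Theta$. Inserting (8), (10), (12) and Lemma 3 into (14) gives, for $k\ge0$,
$$\begin{aligned}\mathrm E\Delta m_k={}&-\left(2k\mu+\tfrac12\eta^2N\langle\phi^2\rangle\right)m_k+\sum_{j\le k-2}a_{kj}m_j\\&+O_\prec\!\left(\delta^k\left[(\varepsilon^4\mu+\varepsilon\eta^2N+\eta\delta)\Theta+\eta\rho^p\right]\right).\end{aligned}\tag{15}$$
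The errors $\eta\delta^2\Theta$ and $\eta\delta/N$ have been absorbed in the first two error terms, using $\eta\delta\le\mu+\eta^2N$. The term $\eta\delta\Theta$ arises only with a factor $\beta$. If $\phi$ is even then $\beta\prec\rho^3+\delta^3$, and this term can be omitted.

For the rest of this section we assume that sphering is the faster process:
$$\eta^2N\le\varepsilon^2\mu,\qquad\eta\rho^{p-1}\le2\mu.\tag{16}$$
It follows that $\eta\delta\le\varepsilon\mu$, $\eta N\le\varepsilon\delta$ and $\gamma\le2\varepsilon^2\mu$.

**Lemma 5.** *Under (16), $m_k\prec\delta^k\rho$ for every $k$. In particular $R=m+O_\prec(\delta\rho)$.*

*Proof.* Initially $m_k\prec\delta^kN^{-1/2}$, since $v_0$ is uniform and independent of $L_0$. The error in (15) is $\prec\mu\delta^k(\rho+\varepsilon\Theta)$. Starting from $|m_0|\le\rho$, Lemma 2 and induction on $k$ give $m_k\prec\delta^k(\rho+\varepsilon\Theta)$. We may therefore replace $\Theta$ by $\max(\rho,\varepsilon\Theta)$. A bounded number of repetitions takes $\Theta$ from $1$ to $\rho$. ∎

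**Lemma 6.** *For $t\ge0$, uniformly over fixed unit vectors $a$ and without assuming (16),*
$$a^TL^2a=\delta^2+O_\prec(\varepsilon\delta^2),\qquad a^TLa=-\delta^2+O_\prec(\varepsilon\delta^2+\sqrt\mu).$$
*Hence $\operatorname{tr}L^2=N\delta^2(1+O_\prec(\varepsilon))$ and $\operatorname{tr}L\prec\varepsilon\delta N$. Under (16) we also have*
$$n_2=\delta^2+O_\prec(\varepsilon\delta^2),\qquad n_1\prec\varepsilon\delta,\qquad h=-\tfrac12\delta^2+O_\prec(\varepsilon\delta^2+\sqrt\mu+\eta N+\delta\rho^2).$$

*Proof.* Put $u_k=a^TL^ka$, so that $\Delta u_k=a^TX_ka\prec\delta^k\sqrt{\mu/N}$. Lemmas 3 and 4 give
$$\mathrm E\Delta u_2=-4\mu(u_2-\delta^2)+O_\prec(\varepsilon\mu\delta^2),$$
$$\mathrm E\Delta u_1=-2\mu u_1-\mu u_2-\mu\delta^2+O_\prec(\varepsilon\mu\delta^2).$$
Apply Lemma 2 to $u_2-\delta^2$ from time $-2t_0$, and then to $u_1+\delta^2$ from time $-t_0$. Summing over a basis gives the traces.

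The variables $n_1,n_2$ satisfy the same estimates at time $0$, because $v_0^TL_0^kv_0=\operatorname{tr}L_0^k/N+O_\prec(\delta^kN^{-1/2})$. Afterwards they obey the same equations, with the addition of the terms in (14) that contain $d$. By (10) and Lemma 5 these have mean $\prec\delta^k(\eta\delta+\eta\rho^{p+1})$. This is $\prec\varepsilon\mu\delta^2$ for $k=2$ and $\prec\mu(\eta N+\delta\rho^2)$ for $k=1$. Apply Lemma 2 again and use $h=n_1+\frac12n_2+O_\prec(\delta^3)$. ∎

### 4.4 Adiabatic Elimination

The drift of $m$ contains a rapidly fluctuating term, approximately $\eta bm_1$, which can be far larger than the terms that govern learning. We remove it by a small change of variable.

**Proposition 7.** *Assume (16) and put $D_N=\eta^2N\Gamma+\frac18\mu^3N^2$. There is a function $\hat m$ of $(L,v)$, not depending on $\rho$, such that*
$$\hat m-m\prec\varepsilon\rho,\qquad\Delta\hat m\prec\sqrt{\gamma/N},$$
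$$\mathrm E\Delta\hat m=-\tfrac12D_Nm+\eta gm^p+O_\prec(\varepsilon\gamma\rho+\varepsilon\eta\rho^p),$$
$$N\,\mathrm E(\Delta\hat m)^2=D_N+O_\prec(\varepsilon\gamma).$$

Since the increments are small, the first bound also holds at the stopping time.

*Proof.* Write $\approx$ for equality up to $O_\prec(\varepsilon\gamma\rho+\varepsilon\eta\rho^p)$. We use (5) and Lemmas 5 and 6 throughout. Put
$$Z=(e-mv)^T(G-I)v=m_1+O_\prec(\varepsilon\delta\rho).$$

*Step 1: rotation.* The first term of (11) has zero average. Its words with two or more letters $\Pi$ have weight at least 5, so it contributes $O_\prec(\delta^5/N^2)=O_\prec(\mu^2\delta)\approx0$ to $\mathrm E\Delta m$.

The weight-6 part of $(\Omega-I)^T(\Omega-I)$ has average
$$\tfrac1{16}\mu^2\left[(\operatorname{tr}L^2)I-2(\operatorname{tr}L)L+NL^2\right],$$
and higher weights contribute $O_\prec(\delta^7\rho/N)\approx0$. Hence
$$\mathrm E\,e^T(\Omega^T-I)v\approx-\tfrac1{32}\mu\delta^2(m_2+\delta^2m).\tag{17}$$

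*Step 2: the Hebbian and cross terms.* Replacing $\beta$ by $b-\frac12b_1\delta^2$ in $\eta\beta Z$ costs
$$O_\prec\!\left(\eta\delta\rho\,[\varepsilon\delta^2+\sqrt\mu+\eta N+\delta\rho^2+\rho^3]\right)\approx0.$$
So (9) and (10) give
$$\mathrm E\,e^Td\approx\eta\left(b-\tfrac12b_1\delta^2\right)Z+\eta gm^p-\tfrac12\eta^2N\langle\phi^2\rangle m.$$
In the cross term, weights above 3 contribute $O_\prec(\eta\delta^4\rho)\approx0$. Part 3 of Lemma 3 then gives
$$\mathrm E\,e^T(\Omega^T-I)d\approx\tfrac14\eta\mu\left[\operatorname{tr}(LS)\,e-(\operatorname{tr}S)Le\right]^T(\beta Sv+fe)\approx-\tfrac14\eta b\delta^2Z.$$
Altogether, for a deterministic $\tilde b=b+O(\delta^2)$,
$$\mathrm E\Delta m\approx\eta\tilde bZ+\eta gm^p-\tfrac12\eta^2N\langle\phi^2\rangle m-\tfrac1{32}\mu\delta^2(m_2+\delta^2m).\tag{18}$$

*Step 3: removing $Z$.* Let $\chi_1=m_1-mn_1$, so that
$$\Delta\chi_1=\Delta m_1-m\Delta n_1-n_1\Delta m-\Delta m\,\Delta n_1.$$
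In the terms of $\Delta m_1-m\Delta n_1$ without $d$, the contributions of $-\mu\delta^2I$ in (13) cancel. With $c_1$ the constant belonging to $Y_1$,
$$\mathrm E\left[e^TY_1v-m\,v^TY_1^*v\right]=-\mu(2-c_1\delta^2)Z+O_\prec(\varepsilon\mu\delta^3\rho+\mu^2).$$
For the terms with $d$ we use (10) and part 3 of Lemma 3, in which only the word $-2\Pi$ matters. Up to $O_\prec(\varepsilon\eta\delta^2\rho+\eta\delta\rho^p)$,
$$\mathrm E\,e^TLd=\eta bm_2,\qquad m\,\mathrm E\,v^TLd=\eta b\delta^2m,$$
$$\mathrm E\,e^TY_1d=m\,\mathrm E\,v^TY_1^*d=-2\eta b\delta^2m,$$
and $m\,d^T(L+Y_1^*)d$ vanishes. When these are combined according to (14), the multiples of $\eta b\delta^2m$ have coefficients $-2$, $-2$ and $+4$. Only $\eta bm_2$ remains.

The last two terms of $\Delta\chi_1$ satisfy
$$n_1\mathrm E\Delta m\prec\varepsilon\delta(\eta\delta\rho+\gamma\rho+\eta\rho^p),\qquad\Delta m\,\Delta n_1\prec(\eta+\mu\delta)\mu.$$
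These, and all the other errors in this step, are $\approx0$ after multiplication by $\eta/\mu$. Taking $\theta=\eta\tilde b/[\mu(2-c_1\delta^2)]$, we obtain
$$\theta\,\mathrm E\Delta\chi_1\approx-\eta\tilde bZ+\tfrac12\eta^2Nb^2\,m_2/\delta^2.$$

*Step 4: removing $m_2$.* Put $\chi_2=m_2/\delta^2-m$ and $J=\frac12\eta^2Nb^2-\frac1{32}\mu^3N^2=O(\gamma)$. Adding the last display to (18),
$$\mathrm E\Delta(m+\theta\chi_1)\approx-\tfrac12D_Nm+\eta gm^p+J\chi_2.$$
Equation (15) with $k=0,2$ gives
$$\mathrm E\Delta\chi_2=-4\mu\chi_2+O_\prec(\varepsilon\mu\rho+\eta\rho^p).\tag{19}$$
Therefore
$$\hat m=m+\theta\chi_1+\frac{J}{4\mu}\chi_2$$
has the stated drift, and $\hat m-m\prec(\eta\delta+\gamma)\rho/\mu\prec\varepsilon\rho$.

*Step 5: fluctuations.* Put $s_1=e^TLx/\delta$ and $y_1=v^TLx/\delta$. Keeping the leading words in (14),
$$\Delta m=\eta\phi(y)s+\tfrac14\mu\delta(sy_1-s_1y)+O_\prec(\varepsilon\sqrt{\gamma/N}),$$
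$$\Delta\chi_1=-2\mu sy+O_\prec(\varepsilon\mu),\qquad\Delta\chi_2\prec\sqrt{\mu/N}.$$
Consequently
$$\Delta\hat m=\eta\,(\phi(y)-by)\,s+\tfrac14\mu\delta(sy_1-s_1y)+O_\prec(\varepsilon\sqrt{\gamma/N}).$$
By Lemmas 5 and 6, the vectors $e,v,Le/\delta,Lv/\delta$ are orthonormal up to $O_\prec(\varepsilon)$. To that accuracy $y,s_1,y_1$ are independent standard Gaussians, independent of $s$. The second moment is thus $\eta^2\Gamma+\frac18\mu^2\delta^2+O_\prec(\varepsilon\gamma/N)$, as claimed. ∎

The two terms of $\Delta\hat m$ have simple origins. The linear part of the Hebbian update is driven by $zz^T-I$, and the sphering rule keeps the accumulated sum of these matrices small. This removes the noise $bys$. On the other hand, a product of symmetric updates need not be symmetric, and the commutator $L\Pi-\Pi L$ produces a rotation which nothing corrects.

## 5 Rotation of the Sphered Data

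We first isolate the rotation, which does not involve the Hebbian stage.

**Theorem 1.** *Let $N^{-2+c}\le\mu\le N^{-1-c}$. For any fixed $Q$, with overwhelming probability,*
$$\max_{0\le t\le N^Q}\|C_tC_t^T-I\|=O(\sqrt{\mu N}\log N).$$
*Nevertheless, for fixed $\tau\ge0$ and $t=\lfloor\tau/(\mu^3N^2)\rfloor$,*
$$(C_0e)^T(C_te)\to e^{-\tau/16}\quad\text{in probability}.$$

*Proof.* The first statement is Lemma 1. For the second, set $\eta=0$ and $w_t\equiv O_0e$. Then $m_t=(O_0e)^T(O_te)$, which differs from the required product by $O_\prec(\delta)$.

Now $d=0$, and the derivations of (17) and (19) need only the traces in Lemma 6 and the trivial bound $m_k\prec\delta^k$. They therefore hold with $\rho=1$. The variable $\hat m=m+J\chi_2/(4\mu)=m+O_\prec(\delta^4)$ satisfies
$$\mathrm E\Delta\hat m=-\tfrac1{16}\gamma\hat m+O_\prec(\varepsilon\gamma),\qquad\Delta\hat m\prec\sqrt{\gamma/N},$$
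with $\gamma=\mu^3N^2$. Apply Lemma 2. ∎

## 6 Stochastic Trapping near the Initial Conditions

### 6.1 Diffusion in a Potential

Fix $R_*\in(0,1)$ such that $F(R)/R^p>0$ for $0<|R|\le R_*$. Every sufficiently small $R_*$ qualifies. For $\phi=\pm y^2$ or $\pm y^3$ we have $F(R)=gR^p(1-R^2)$, and every $R_*<1$ qualifies. The *learning time* $T$ is the first time at which $|R_t|\ge R_*$.

**Theorem 2.** *Let $\eta=\nu N^{-(p+1)/2}$ with $\nu>0$ fixed. Suppose that $\mu\ge N^{-p+c}$ and $\mu/\mu_c\to\lambda\in[0,\infty)$. Then $\sqrt N R_{\lfloor\tau N^p\rfloor}$, stopped on leaving any interval $[-H,H]$, converges in law to the correspondingly stopped solution of*
$$dr=\left(-\tfrac12Dr+\nu gr^p\right)d\tau+\sqrt D\,d\mathcal B_\tau,\qquad D=\nu^2\left(\langle\phi^2\rangle-\langle\phi'\rangle^2\right)+\frac{\lambda^3}8,\tag{20}$$
*where $\mathcal B$ is a Brownian motion and $r(0)\sim\mathcal N(0,1)$. If also $\mu\ge\eta$, then $T/N^p$ converges in law to the explosion time of (20), which is almost surely finite.*

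*Proof.* Here $\gamma\asymp N^{-p}$ and $N^pD_N\to D$. For small $c_0$, condition (16) holds with $\rho=(H+1)N^{-1/2}$.

By Proposition 7, the increments of $\sqrt N\hat m$ have conditional mean $N^{-p}(-\frac12Dr+\nu gr^p+o(1))$ and conditional second moment $N^{-p}(D+o(1))$. The errors are uniform in time, and the largest jump tends to zero in $L^2$. These conditions imply convergence to the diffusion whenever its martingale problem is well posed (Ethier and Kurtz, 1986, Theorem 7.4.1). We apply this locally, cutting off the drift outside $[-H-1,H+1]$. Since $D>0$, the time and side of exit from $[-H,H]$ converge too. Finally, $\sqrt N(R-\hat m)\prec\varepsilon$, which proves the first statement.

By Feller's test, (20) explodes almost surely, and does so at $+\infty$ when $p=2$. It remains to show that little time passes after $|m|$ reaches $\ell_0=HN^{-1/2}$ with $H$ large. For $p=2$ we may assume $m>0$ at that time, at the cost of a probability tending to zero as $H\to\infty$.

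Choose levels $\ell_j$ with successive ratios in $[2,4]$, the last being slightly above $R_*$ but within the range where $F(R)/R^p>0$. Stage $j$ begins when $|m|$ first reaches $\ell_j$. It ends when $|m|$ reaches $\rho=\ell_{j+1}$ or falls below $\ell_j/2$.

If $\rho\le\varepsilon$, then (16) holds because $\mu\ge\eta$. Since $\gamma\rho/(\eta\rho^p)=O(H^{1-p})$, Proposition 7 shows that $\hat m$ drifts outwards at a rate of at least a constant times $\eta\rho^p$.

If $\rho>\varepsilon$, we use $m$ itself. Equation (7), Lemma 3 and Step 1 with the trivial bounds $m_k\prec\delta^k$ give
$$\mathrm E\Delta m=\eta F(m)+O_\prec(\eta\delta+\gamma).$$
The error is $\prec\varepsilon^4\eta\le\varepsilon\eta\rho^p$, so the same lower bound on the drift holds.

Stage $j$ therefore ends at the upper level within $T_j=O(1/(\eta\ell_j^{p-1}))$ steps, unless its martingale part exceeds $\ell_j/4$ in that time. By Doob's inequality this has probability
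$$O\!\left(\frac{T_j\gamma}{N\ell_j^2}\right)=O\!\left((\sqrt N\ell_j)^{-p-1}\right),$$
with a harmless extra factor $N^\kappa$, for arbitrarily small $\kappa$, when $\rho>\varepsilon$. The failure probabilities sum to $O(H^{-p-1})+o(1)$, and $\sum T_j=O(H^{1-p}N^p)$. Since $R-m\prec\delta$, the overlap has passed $R_*$ by the end of the last stage. Let $N\to\infty$ and then $H\to\infty$. ∎

Equation (20) describes diffusion in the potential $U(r)=\frac14Dr^2-\nu gr^{p+1}/(p+1)$. Its barrier has effective size
$$\frac{\Delta U}{D}=\frac{p-1}{4(p+1)}\left(\frac D{2\nu g}\right)^{2/(p-1)}.\tag{21}$$
For exactly sphered data, Rattray (2002) and Basalyga and Rattray (2003) obtain the same form with $D=\nu^2\langle\phi^2\rangle$, and their barrier vanishes as $\nu\to0$. For $\lambda>0$ it instead diverges at both large and small $\nu$. It is least at $\nu=\sqrt{\lambda^3/(8\Gamma)}$, where $D/\nu=\sqrt{\Gamma\lambda^3/2}$.

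### 6.2 Odd Non-linearity

In this case $\eta=\nu N^{-2}$ and $\mu_c=N^{-5/3}$. For the cubic rule the smallest attainable barrier is
$$\min_\nu\frac{\Delta U}D=\frac{\sqrt{3\lambda^3}}{16|\kappa_4|}.$$

When $\lambda=0$, adaptive sphering helps. Put $K=\langle\phi^2\rangle/\Gamma$. Equation (20) at learning rate $K\nu$ is precisely the diffusion for exactly sphered data at rate $\nu$, run $K$ times faster. The factor is $5/2$ for the cubic rule and about $14$ for $\tanh$. On exactly sphered data the same gain would require replacing $\phi(y)$ by $\phi(y)-by$, whereas the sphering stage makes this subtraction automatically. A similar subtraction is familiar from the asymptotic variance of batch one-unit ICA (Hyvärinen, 1997).

### 6.3 Even Non-linearity

Now $\eta=\nu N^{-3/2}$ and $\mu_c=N^{-4/3}$. Since $b=0$, there is no cancellation of noise, and for $\lambda=0$ we recover the diffusion for exactly sphered data. For the quadratic rule,
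$$\min_\nu\frac{\Delta U}D=\frac{\lambda^3}{32\kappa_3^2}.$$

## 7 Trapping above the Critical Sphering Rate

The minimal barriers grow without bound in $\lambda$. We now prove the corresponding statement for the discrete algorithm, with no particular scaling imposed on $\eta$.

**Theorem 3.** *Fix $c>0$. Let $N^{-2+c}\le\mu\le N^{-1-c}$ and $0\le\eta\le1/N$, and suppose that*
$$\eta^2N+\mu^3N^2\ge N^c\,\eta N^{-(p-1)/2}.\tag{22}$$
*If $\phi$ is odd, suppose also that $\eta^2N/\mu\notin(N^{-c},N^c)$. Then for all fixed $Q,\kappa>0$, with overwhelming probability,*
$$\max_{0\le t\le N^Q}|R_t|\le N^{-1/2+\kappa}.$$
*Condition (22) holds for every $\eta$ as soon as $\mu\ge N^c\mu_c$.*

*Proof.* The last sentence follows from $\gamma\ge2\eta(\mu N)^{3/2}$.

Take $c_0\le c/4$ and stop the process at the level $\rho=N^{-1/2}/\varepsilon$. Then $\rho\le\varepsilon$, and (22) gives $\eta\rho^{p-1}\le\varepsilon\gamma$. It suffices to prove that $m,R\prec N^{-1/2}$ up to and including the stopping time. The level $\rho$ is then, with overwhelming probability, not reached.

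Suppose first that $\eta^2N\le\varepsilon^2\mu$. Then (16) holds and $D_N\asymp\gamma$. Proposition 7 gives
$$\mathrm E\Delta\hat m=-\tfrac12D_N\hat m+O_\prec(\varepsilon\gamma\rho).$$
Lemma 2 yields $\hat m\prec N^{-1/2}+\varepsilon\rho\prec N^{-1/2}$, and the same bound follows for $m$ and $R$.

Suppose instead that $\eta^2N>\varepsilon^2\mu$. Then $\gamma\le2\eta^2N$ and $\varepsilon^4\mu\le\varepsilon\eta^2N$. If $\phi$ is odd, our hypothesis forces $\eta^2N\ge N^c\mu$, so that $\eta\delta\le\varepsilon\eta^2N$. If $\phi$ is even, the term $\eta\delta$ is absent from (15). In both cases the error in (15) is $\prec\varepsilon\eta^2N\delta^k\Theta$.

Since $\Delta m\prec\eta$, Lemma 2 now applies to $k=0$ as well. Induction on $k$ gives $m_k\prec\delta^k(N^{-1/2}+\varepsilon\Theta)$. Repetition brings $\Theta$ down to $\rho$, as in Lemma 5, and one further application gives $m_k\prec\delta^kN^{-1/2}$ for every $k$. This bounds both $m$ and $R=e^Te^{L/2}v$. ∎

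The theorem also has a consequence below the critical rate. For $N^{-2}\ll\mu\ll\mu_c$, every learning rate $\eta\ll\mu^3N^{(p+3)/2}$ is trapped. Reducing $\eta$, which lowers the barrier for exactly sphered data, can therefore prevent learning when the sphering is adaptive.

## 8 Conclusion

We have analysed adaptive sphering and one-unit Hebbian ICA as a single system in the limit of large dimension. Accurate sphering turns out to be insufficient for learning. At $\mu=N^{-3/2}$, for example, the covariance of the sphered data is within $O(N^{-1/4}\log N)$ of the identity. Yet the cubic rule with $\eta\propto N^{-2}$, which would learn in $O(N^3)$ steps from exactly sphered data, remains trapped for longer than any power of $N$. The cause is a rotation that leaves the covariance unchanged. With a sphering rate satisfying $\eta\le\mu=o(N^{-5/3})$, the same rule can learn faster than it does from exactly sphered data.

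For odd non-linearities we have not covered the band $\eta=N^{o(1)}\sqrt{\mu/N}$, in which the two stages relax on the same time-scale. We have also not treated several projections, annealed rates or $\mu$ of order $1/N$. The results concern the two-stage scheme (1)–(2), and say nothing against the single-stage separation algorithm of Cardoso and Laheld.
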